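\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Optimal rates of linear convergence of the averaged alternating modified reflections method for two convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
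The averaged alternating modified reflections (AAMR) method computes the projection of a point onto the intersection of two closed convex sets. For subspaces of a Euclidean space, Arag\'on Artacho and Campoy showed that its best linear rate is $(1-\sin\theta)/(1+\sin\theta)$, where $\theta$ is the Friedrichs angle. We extend this angle to closed convex sets in a Hilbert space, in a way that accounts for curvature. We prove that the same parameters give the same rate whenever the projectors are semidifferentiable. This covers all semialgebraic convex sets in $\R^n$ and requires neither strict complementarity nor uniqueness of multipliers. In finite dimension and with a unique multiplier, we determine the rate exactly for a range of parameters that includes Dykstra's algorithm and the optimal choice. For arbitrary closed convex sets we obtain the rate $1-\frac13\sin\theta$, and an example in $\R^3$ shows that the subspace rate can then fail.
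\end{abstract}

\section{Introduction}

The \emph{averaged alternating modified reflections (AAMR) method} of Arag\'on Artacho and Campoy~\cite{AC18} solves best approximation problems using only the projectors onto the individual sets. Let $A$ and $B$ be closed convex subsets of a real Hilbert space $\Hi$ with $A\cap B\neq\emptyset$, and let $z\in\Hi$. The problem is to find $p:=P_{A\cap B}(z)$. Given $\alpha\in\,]0,1]$, $\beta\in\,]0,1[$ and $x_0\in\Hi$, the method iterates
\begin{equation}\label{eq:aamr}
x_{k+1}=Tx_k,\qquad T:=(1-\alpha)I+\alpha(2\beta P_{B-z}-I)(2\beta P_{A-z}-I),
\end{equation}
and $p$ is approximated by the shadow sequence $P_A(x_k+z)$.

For subspaces of $\R^n$ with Friedrichs angle $\theta$, the same authors computed the linear rate of~\eqref{eq:aamr} in~\cite[Theorem~3.1]{AC19}. With $c:=\cos\theta$ and $\beta^\star:=1/(1+\sin\theta)$, it equals
\begin{equation}\label{eq:gamma0}
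\gamma_0(\alpha,\beta,\theta):=\begin{cases}
1-\alpha+\alpha\big(\beta c+\sqrt{\beta^2c^2-2\beta+1}\,\big)^2,&\beta\le\beta^\star,\\[2pt]
\max\big\{1-4\alpha\beta(1-\beta),\ \sqrt{4\alpha(1-\alpha)\beta^2c^2+(1-2\alpha\beta)^2}\,\big\},&\beta>\beta^\star.
\end{cases}
\end{equation}
Its minimum is $(1-\sin\theta)/(1+\sin\theta)$, attained at $(1,\beta^\star)$ \cite[Theorem~3.2]{AC19}. They asked what happens in infinite dimension and for general convex sets.

Sharp rates for related methods on subspaces can be found in~\cite{BBNPW,Bel,FG17}. F\"alt and Giselsson~\cite{FG21} carried the rate of generalized alternating projections (GAP) over to manifolds and to convex sets with an identification property, but on such sets GAP only solves the feasibility problem. The linear rates for Douglas--Rachford-type splittings in~\cite{DP,GB} need a Lipschitz continuous operator, and those in~\cite{LFP} need partial smoothness and nondegeneracy. For best approximation, Dykstra's algorithm~\cite{BD} converges linearly on polyhedra~\cite{DH} and, under genericity assumptions, on $C^2$-cone reducible sets~\cite{WP}. See also~\cite{NF} for randomized and accelerated variants, and~\cite{SSC} for recent contraction estimates. We know of no result that gives the subspace rate of AAMR, or its acceleration over Dykstra's algorithm, for curved convex sets.

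The goal of this work is to prove such results. The angle between the tangent spaces cannot govern the rate (Example~\ref{ex:parabola}), so we introduce an angle $\theta$ through the dual problem. It is the Friedrichs angle when the sets are subspaces. Our main results are the following.
\begin{itemize}
\item If the projectors are semidifferentiable, the rate is at most $\gamma_0(\alpha,\beta,\theta)$ whenever $\alpha=1$ or $\beta\le\beta^\star$. For $\frac12\le\beta\le\beta^\star$ we find its exact value, provided that the dimension is finite and the multiplier is unique (Theorem~\ref{th:main}).
\item If the projectors are differentiable, we find the worst-case rate for all the remaining parameters too. It contains a term that is absent from~\eqref{eq:gamma0} (Theorem~\ref{th:smooth}).
\item For arbitrary closed convex sets, the parameters $(1,\beta^\star)$ give a rate of at most $1-\frac13\sin\theta$ (Theorems~\ref{th:general} and~\ref{th:optimal}).
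\end{itemize}
The matrix analysis of~\cite{AC19} does not apply, since even the derivative of $T$ is nonlinear in general. We show instead that any rate above a certain threshold must be an approximate eigenvalue of this derivative. This is a nonlinear analogue of the dichotomy in Young's theory of over-relaxation~\cite{Young}. The proof uses multipliers of Zames--Falb type~\cite{ZF}, which were brought to the analysis of algorithms in~\cite{LRP}.

Section~\ref{sec:prelim} introduces the angle and the auxiliary results. The rates are proved in Section~\ref{sec:rate} and compared with that of Dykstra's algorithm in Section~\ref{sec:comparison}. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $N_C$ for the normal cone, $\sigma_C$ for the support function and $d(\cdot,C)$ for the distance function of a set $C$. The letter $M$ denotes positive constants. We assume throughout that the set of \emph{multipliers}
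\[
\Lambda:=\{(a,b)\in N_A(p)\times N_B(p): a+b=z-p\}
\]
is nonempty. This is the condition for $T$ to have a fixed point~\cite{AC18}. Let
\[
\sigma(a,b):=\sigma_{A-p}(a)+\sigma_{B-p}(b)\in[0,+\infty].
\]
Then $\Lambda$ is the zero set of the dual function $\frac12\|a+b-(z-p)\|^2+\sigma(a,b)$.

\begin{definition}\label{def:angle}
Let $(\bar a,\bar b)\in\Lambda$ and $t>0$. A number $c\in\,]0,1]$ is \emph{$t$-admissible} if, as $(a,b)\to(\bar a,\bar b)$,
\begin{equation}\label{eq:angle}
\|a+b-(z-p)\|^2+tc\,\sigma(a,b)\ge(1-c)\,d^2((a,b),\Lambda)-o\big(\|(a,b)-(\bar a,\bar b)\|^2\big).
\end{equation}
We denote by $c_t$ the infimum of these numbers. The \emph{dual Friedrichs angle} at $(\bar a,\bar b)$ is $\theta:=\arccos c_1\in[0,\frac\pi2]$.
\end{definition}

Every $c\in\,]c_t,1]$ is $t$-admissible, and so is $c=1$. If $\Lambda$ is a singleton, the definition reduces to
\[
c_t=\limsup_{(a,b)\to(\bar a,\bar b)}\frac{\max\{0,-2\ip{a-\bar a}{b-\bar b}\}}{\|a-\bar a\|^2+\|b-\bar b\|^2+t\,\sigma(a,b)}.
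\]
The angle is positive whenever the dual function grows quadratically near $(\bar a,\bar b)$. This holds for polyhedra, and for $C^2$-cone reducible sets under the assumptions of~\cite{WP}.

\begin{proposition}\label{prop:angle}
The function $t\mapsto c_t$ is continuous and nonincreasing, and $c_1/(2-c_1)\le c_2\le c_1$. If $A$ and $B$ are closed subspaces, then $c_t$ is the cosine of their Friedrichs angle for every $t$.
\end{proposition}
\begin{proof}
Clearly $c_t$ is nonincreasing. If $t<t'$ and $c$ is $t'$-admissible, then $\min\{1,t'c/t\}$ is $t$-admissible. Hence $tc_t$ is nondecreasing, and continuity follows. If $c$ is $2$-admissible, dividing~\eqref{eq:angle} by $1+c$ shows that $2c/(1+c)$ is $1$-admissible. This gives $c_2\ge c_1/(2-c_1)$.

For subspaces, $\sigma$ is the indicator function of $A^\perp\times B^\perp$, and $\Lambda=(\bar a,\bar b)+\{(s,-s):s\in A^\perp\cap B^\perp\}$. By homogeneity and orthogonal decomposition, \eqref{eq:angle} says that $2\ip{u}{v}\le c(\|u\|^2+\|v\|^2)$ for all $u\in A^\perp$ and $v\in B^\perp$ orthogonal to $A^\perp\cap B^\perp$. Finally, the pairs $(A^\perp,B^\perp)$ and $(A,B)$ have the same Friedrichs angle~\cite{Deu}.
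\end{proof}

\begin{fact}\label{fact:moreau}
If $f$ is proper, lower semicontinuous and convex, its envelope $e(w):=\min_m\{f(m)+\frac12\|w-m\|^2\}$ is convex, $\nabla e=I-\prox_f$ is firmly nonexpansive, and
\begin{equation}\label{eq:smooth}
e(w')\ge e(w)+\ip{\nabla e(w)}{w'-w}+\tfrac12\|\nabla e(w')-\nabla e(w)\|^2 .
\end{equation}
Conversely, every convex function $e$ with nonexpansive gradient is the envelope of such a function, namely $f(m)=\sup_w\{e(w)-\frac12\|w-m\|^2\}$.
\end{fact}
\begin{proof}
See~\cite[Proposition~12.30 and Theorem~18.15]{BC}. The last formula follows by taking the biconjugate of $f+\frac12\|\cdot\|^2$.
\end{proof}

\subsection{The AAMR operator for two convex sets}

Fix $(\bar a,\bar b)\in\Lambda$ and put
\[
r:=2\beta-1,\qquad \eps:=1-r,\qquad x^\star:=p-z+\eps\bar a .
\]
Define the convex functions and the mappings
\begin{align*}
f_1(m)&:=\sigma_{A-p}(\eps\bar a+m),& G_1w&:=P_A(p+\eps\bar a+w)-p,\\
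f_2(m)&:=\sigma_{B-p}(\eps\bar b-m),& G_2w&:=p-P_B(p+\eps\bar b-w).
\end{align*}
Then $f_i\ge0=f_i(0)$, and Moreau's decomposition gives $G_i=I-\prox_{f_i}$. The set $S:=\{f_1=f_2=0\}$ is closed and convex. It consists of those $s$ for which $(\bar a+s/\eps,\bar b-s/\eps)\in\Lambda$. Let $R_i:=I-2\beta G_i$. Since $\bar a+\bar b=z-p$, substitution in~\eqref{eq:aamr} gives
\begin{equation}\label{eq:reduced}
T(x^\star+w)-x^\star=(1-\alpha)w+\alpha R_2R_1w .
\end{equation}
We write $w_k:=x_k-x^\star$. The shadow sequence satisfies $\|P_A(x_k+z)-p\|=\|G_1w_k\|\le\|w_k\|$.

With $(a,b)=(\bar a+m_1/\eps,\bar b-m_2/\eps)$, inequality~\eqref{eq:angle} becomes
\begin{equation}\label{eq:angle2}
\tfrac{1+c}{2}\|m_1-m_2\|^2+tc\,\eps\big(f_1(m_1)+f_2(m_2)\big)\ge2(1-c)\,d^2\big(\tfrac{m_1+m_2}{2},S\big)-o\big(\|m_1\|^2+\|m_2\|^2\big).
\end{equation}

If $g=G_iw$ and $m=w-g$, then $g\in\partial f_i(m)$ and $R_iw=m-rg$. For $s\in S$ we have $\ip{g}{m-s}\ge f_i(m)$, and therefore
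\begin{equation}\label{eq:fejer}
\|R_iw-s\|^2\le\|w-s\|^2-(1-r^2)\|g\|^2-2(1+r)f_i(m).
\end{equation}
It follows that $\Fix T=x^\star+S$, so fixed points correspond bijectively to multipliers. The operator $T$ is averaged, because each $R_i$ is. Hence every AAMR sequence converges weakly to a fixed point~\cite[Chapter~5]{BC}. From now on, $\theta$ and $c_t$ refer to the multiplier associated with $x^\star$.

\begin{definition}
The \emph{rate of AAMR at $x^\star$}, denoted by $\gamma(x^\star)$, is the infimum of all $\mu>0$ for which there are $M,\delta>0$ such that
\[
\|x_k-x^\star\|\le M\mu^k\|x_0-x^\star\|\qquad(k\ge0)
\]
for every AAMR sequence that converges to $x^\star$ and satisfies $\|x_0-x^\star\|\le\delta$.
\end{definition}

One always has $\gamma(x^\star)\le1$. For subspaces of $\R^n$ this is the rate studied in~\cite{AC19}. The second part of the next proof is a standard error bound argument, cf.~\cite{BNP}.

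\begin{proposition}\label{prop:linear}
If $\theta>0$, then every AAMR sequence with weak limit $x^\star$ converges strongly, and $\gamma(x^\star)<1$.
\end{proposition}
\begin{proof}
Fix a $1$-admissible $c<1$. Let $(g_{i,k},m_{i,k})$ be the pairs that occur in the evaluation of $R_2R_1w_k$, and let $\Theta_k:=\sum_i(\|g_{i,k}\|^2+f_i(m_{i,k}))$. By~\eqref{eq:fejer}, there is $\kappa>0$ such that
\begin{equation}\label{eq:fejer2}
\|w_{k+1}-s\|^2\le\|w_k-s\|^2-\kappa\Theta_k\qquad(s\in S).
\end{equation}
Thus $\Theta_k\to0$, and $\|w_k\|$ has a limit $\ell$. Note also that $\|m_{i,k}-w_k\|^2\le M\Theta_k$.

Suppose that $w_k\rightharpoonup0$. Fej\'er monotonicity gives $P_Sw_k\to0$ \cite[Section~5.1]{BC}, so $d(\tau w_k,S)\to\tau\ell$ for every $\tau>0$. For $\tau\le1$ we have $f_i(\tau m_{i,k})\le\tau f_i(m_{i,k})\to0$. Applying~\eqref{eq:angle2} to $(\tau m_{1,k},\tau m_{2,k})$ and letting $k\to\infty$ yields $2(1-c)\tau^2\ell^2\le o(\tau^2)$. Hence $\ell=0$.

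If $w_k\to0$, then~\eqref{eq:fejer2} gives $\|w_k-s\|\ge\|s\|$ for $s\in S$, whence
\begin{equation}\label{eq:twice}
\|w_k\|\le2d(w_k,S).
\end{equation}
By~\eqref{eq:angle2}, $d^2(w_k,S)\le M\Theta_k+o(\|w_k\|^2)$. If $\|w_0\|$ is small, so are all the $\|w_k\|$, and~\eqref{eq:twice} absorbs the last term. Then~\eqref{eq:fejer2} shows that $d(w_k,S)$ contracts by a fixed factor at each step. We conclude by~\eqref{eq:twice}.
\end{proof}

\subsection{Semidifferentiable projectors}

A mapping $P$ is \emph{semidifferentiable} at $x$ if $P(x+w)=P(x)+Dw+o(\|w\|)$ for some positively homogeneous, possibly nonlinear, mapping $D$. We shall use the hypothesis
\begin{equation}\tag{S}\label{S}
P_A\text{ is semidifferentiable at }p+\eps\bar a,\quad\text{and}\quad P_B\text{ is semidifferentiable at }p+\eps\bar b .
\end{equation}
It holds for closed subspaces. In $\R^n$ it only requires directional derivatives, since projectors are Lipschitz. It therefore holds for sets with $C^2$ boundary~\cite{Hol}. It also holds for all semialgebraic convex sets, because a bounded semialgebraic function of one variable has one-sided limits. These include polyhedra, ellipsoids and spectrahedra.

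Under~\eqref{S} we have $G_iw=D_iw+o(\|w\|)$, where $D_i$ is positively homogeneous and firmly nonexpansive. With $L_i:=I-2\beta D_i$ and $L:=(1-\alpha)I+\alpha L_2L_1$, we get
\begin{equation}\label{eq:lin}
T(x^\star+w)-x^\star=Lw+o(\|w\|).
\end{equation}
Let $K$ be the closed cone generated by $S$.

\begin{lemma}\label{lem:semi}
Assume~\eqref{S}.
\begin{itemize}
\item[(i)] The function $q_i(w):=\frac12\ip{D_iw}{w}$ is convex with gradient $D_i$. For $D=\kappa D_i$ with $\kappa\in\,]0,1]$,
\begin{equation}\label{eq:H}
2\ip{Dw}{w'-Dw'}\le\ip{Dw}{w-Dw}+\ip{Dw'}{w'-Dw'}\qquad(w,w'\in\Hi).
\end{equation}
\item[(ii)] For all $s\in K$ and $w\in\Hi$, one has $D_is=0$ and $\ip{D_iw}{s}\le0$.
\item[(iii)] Let $v_1,v_2\in\Hi$, $u_i:=v_i-D_iv_i$ and $h:=\sum_i\ip{D_iv_i}{u_i}$. Then $h\ge0$ and, for every $t>0$,
\begin{equation}\label{eq:angle3}
2\ip{u_1}{u_2}\le c_t\big(\|u_1\|^2+\|u_2\|^2+\tfrac{t\eps}{2}h\big)+\tfrac12\|P_K(u_1+u_2)\|^2 .
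\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $e_i$ be the envelope of $f_i$. As $\tau\downarrow0$,
\[
\tau^{-2}e_i(\tau w)=\int_0^1\ip{\tau^{-1}G_i(\tau\xi w)}{w}\,d\xi\to q_i(w).
\]
Hence~\eqref{eq:smooth} holds for $q_i$ and $D_i$, which proves the first claim. It also holds for $\kappa q_i$ and $\kappa D_i$, and rearranging it gives~\eqref{eq:H}.

(ii) The mapping $G_i$ vanishes on the convex set $S\ni0$, so $D_i$ vanishes on $K$. Now take $w'=\tau s$ in~\eqref{eq:H} and let $\tau\to\infty$.

(iii) Firm nonexpansiveness gives $h\ge0$. For $m_i:=\tau v_i-G_i(\tau v_i)$ we have $m_i/\tau\to u_i$ and
\[
\tau^{-2}f_i(m_i)\to q_i(v_i)-\tfrac12\|D_iv_i\|^2=\tfrac12\ip{D_iv_i}{u_i}.
\]
Insert these points in~\eqref{eq:angle2} and use $d^2(u,S)\ge d^2(u,K)=\|u\|^2-\|P_Ku\|^2$. Dividing by $\tau^2$, and letting $\tau\downarrow0$ and then $c\to c_t$, we obtain~\eqref{eq:angle3}.
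\end{proof}

\subsection{Slowly convergent orbits of the semiderivative}

The next lemma replaces the spectral decomposition of the subspace case. Roughly, it says that an orbit of $L$ that decays at a slow rate $\mu$ must be close to an eigenvector. On $\ell^2(\mathbb Z;\Hi)$, we denote by $Z$ the shift $(Zy)_k:=y_{k+1}$, and we let $L$ and $L_i$ act termwise.

\begin{lemma}\label{lem:key}
Assume~\eqref{S}, and let $\mu_0>1-\alpha+\alpha\max\{r,0\}$. There is $M>0$ such that
\[
\|Zy-y\|^2\le M\|y\|\,\|\mu Zy-Ly\|\qquad\text{for all }\mu\in[\mu_0,1]\text{ and }y\in\ell^2(\mathbb Z;\Hi).
\]
\end{lemma}
\begin{proof}
We only use~\eqref{eq:H} and the nonexpansiveness of $L_i$. If $r<0$, we may thus replace $(r,D_i)$ by $(0,2\beta D_i)$, which does not change $L_i$. So assume that $r\ge0$.

Call an operator a \emph{weight} if it has the form $\Phi=\sum_{n\in\mathbb Z}\phi_n(I-Z^n)$ with summable $\phi_n\ge0$. The adjoint of a weight is a weight. Given $x\in\ell^2(\mathbb Z;\Hi)$, put $x':=L_ix$ and
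\[
g:=x-x'=(1+r)D_ix,\qquad m:=rx+x'=(1+r)(x-D_ix).
\]
Summing~\eqref{eq:H} over the pairs $(x_k,x_{k+n})$ gives $\ip{g}{(I-Z^n)m}\ge0$. Hence $\ip{g}{\Phi m}+r\ip{m}{\Phi g}\ge0$ for every weight $\Phi$. After expanding and dividing by $1+r$, this reads
\begin{equation}\label{eq:weight}
r\ip{x}{\Phi x}-\ip{x'}{\Phi x'}+(1-r)\ip{x}{\Phi x'}\ge0 .
\end{equation}

Let $\rho:=(\mu-1+\alpha)/\alpha>r$ and $\omega:=(1-\alpha)/\mu\in[0,1[$, and put
\[
\chi:=\frac{1+\omega}{1-\omega},\qquad \Xi:=\frac{Z-\omega I}{1-\omega},\qquad\text{so that}\qquad\Xi^{-1}=(1-\omega)\sum_{n\ge0}\omega^nZ^{-n-1}.
\]
The last operator is a convex combination of shifts. Therefore
\[
\Phi:=(I-Z^{-1})+(1-\omega)(I-\Xi^{-1}),\qquad
\Psi:=-\Phi\,\Xi=\frac{(I-Z)+\omega(I-Z^{-1})}{1-\omega}+(I-Z)
\]
are both weights. Write $E(x):=\frac12\|Zx-x\|^2=\ip{x}{(I-Z^{\pm1})x}$. Since $(1-\omega)\ip{\Xi x}{(\Xi-I)x}=\chi E(x)$, we have
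\[
\ip{x}{\Phi x}=E(x)+\chi E(\Xi^{-1}x),\qquad \ip{x}{\Psi x}=(1+\chi)E(x).
\]
Moreover $E(\Xi^{-1}x)\le E(x)\le E(\Xi x)$, because $\Xi^{-1}$ is a contraction that commutes with $Z$.

Let $v:=L_1y$ and $\eta:=(\mu Zy-Ly)/\alpha$, so that $L_2v=\rho\,\Xi y-\eta$. Inequality~\eqref{eq:weight} for the pair $(y,v)$ and the weight $\rho\Psi^*$ gives
\[
\rho(1+\chi)\big(rE(y)-E(v)\big)+(1-r)\rho\ip{\Psi y}{v}\ge0 .
\]
Next apply~\eqref{eq:weight} to $(v,L_2v)$ with the weight $\Phi$, and replace $L_2v$ by $\rho\,\Xi y$. The operators involved are bounded uniformly in $\mu\in[\mu_0,1]$, so
\[
r\big(E(v)+\chi E(\Xi^{-1}v)\big)-\rho^2\big(E(\Xi y)+\chi E(y)\big)-(1-r)\rho\ip{v}{\Psi y}\ge-M\|y\|\,\|\eta\| .
\]
When we add the two inequalities, the mixed terms cancel and we obtain
\[
(1+\chi)(\rho-r)\big(E(v)+\rho E(y)\big)\le M\|y\|\,\|\eta\| .
\]
The claim follows, since $\rho-r$ is bounded away from zero.
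\end{proof}

\section{Convergence rate analysis}\label{sec:rate}

For $\rho$ in the interval $J:=\{\rho\in[\,|r|,1]:\rho+r>0\}$, define
\[
C(\rho):=\frac{\rho+r}{(1+r)\sqrt\rho},\qquad t(\rho):=\frac{2(\rho-r^2)}{(1-r)(\rho+r)} .
\]
On $J$ we have $\rho>r^2$ and $t(\rho)\ge1$. The function $C$ is strictly increasing, and $C(1)=1$ and $t(1)=2$. Set
\[
\Omega:=\{\rho\in J: C(\rho)\le c_{t(\rho)}\},\qquad \rho^\star:=\max\big(\Omega\cup\{|r|\}\big),\qquad\gamma^\star:=1-\alpha+\alpha\rho^\star .
\]
By Proposition~\ref{prop:angle}, the maximum exists, and $\rho^\star=1$ if and only if $\theta=0$. If $\beta\ge\frac12$ and $\Omega\ne\emptyset$, then $t(\cdot)$ is nondecreasing and $\rho^\star$ is the unique root of $C(\rho)=c_{t(\rho)}$ in $J$.

\begin{theorem}\label{th:main}
Let $\alpha\in\,]0,1]$ and $\beta\in\,]0,1[$, and assume~\eqref{S}.
\begin{itemize}
\item[(i)] One has $\gamma(x^\star)\le\gamma^\star$.
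\item[(ii)] If $\beta\le\beta^\star$, then $\gamma^\star\le\gamma_0(\alpha,\beta,\theta)$. If $\beta\ge\beta^\star$, then $\gamma^\star=1-2\alpha(1-\beta)$. In particular,
\[
\gamma(x^\star)\le\gamma_0(\alpha,\beta,\theta)\qquad\text{whenever }\alpha=1\text{ or }\beta\le\beta^\star .
\]
\item[(iii)] If $\Hi$ is finite-dimensional, $\Lambda$ is a singleton and $\Omega\neq\emptyset$, then $\gamma(x^\star)=\gamma^\star$. The set $\Omega$ is nonempty if $\theta=0$, and also if $\theta<\frac\pi2$ and $\frac12\le\beta\le\beta^\star$.
\end{itemize}
\end{theorem}

\begin{proof}
We first rewrite the eigenvalue equation. Given $w\in\Hi$, put
\[
g_1:=D_1w,\quad m_1:=w-g_1,\quad g_2:=D_2L_1w,\quad m_2:=L_1w-g_2 .
\]
Then $L_2L_1w=\rho w$ amounts to the second of the equations
\begin{equation}\label{eq:eig0}
m_2+g_2=m_1-rg_1,\qquad m_2-rg_2=\rho(m_1+g_1),
\end{equation}
the first being automatic. For $\rho\ne r^2$, this linear system is equivalent to
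\begin{equation}\label{eq:eig}
(\rho-r^2)g_1+(\rho+r)m_1=(1+r)m_2,\qquad(\rho-r^2)g_2+(\rho+r)m_2=(1+r)\rho\,m_1 .
\end{equation}

\emph{Step 1: if $\rho\in\,]\,|r|,1[$ and $\inf_{\|w\|=1}\|L_2L_1w-\rho w\|=0$, then $\rho\in\Omega$.}
Along a minimizing sequence, \eqref{eq:eig0} and~\eqref{eq:eig} hold up to errors that tend to zero. We indicate such errors by $\approx$. Let
\[
u_1:=\sqrt\rho\,m_1,\qquad u_2:=m_2,\qquad h:=\rho\ip{g_1}{m_1}+\ip{g_2}{m_2}.
\]
Take the inner products of the equations in~\eqref{eq:eig} with $\rho m_1$ and $m_2$, respectively, and add. This gives
\begin{equation}\label{eq:rayleigh}
2\ip{u_1}{u_2}\approx C(\rho)\big(\|u_1\|^2+\|u_2\|^2+\tfrac{t(\rho)\eps}{2}h\big).
\end{equation}
The bracket stays away from zero. Indeed, $m_1,m_2\to0$ would force $g_1\to0$ by~\eqref{eq:eig}, and then $w\to0$. Solving~\eqref{eq:eig0} for $m_1$ and $m_2$, we find
\[
(1-\rho)m_1\approx(\rho+r)g_1+(1+r)g_2,\qquad(1-\rho)m_2\approx\rho(1+r)g_1+(\rho+r)g_2 .
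\]
All the coefficients are positive, and $g_1,g_2$ belong to the polar cone of $K$ by Lemma~\ref{lem:semi}(ii). Hence $P_K(u_1+u_2)\approx0$. Now~\eqref{eq:angle3}, with $v_1=\sqrt\rho\,w$ and $v_2=L_1w$, together with~\eqref{eq:rayleigh}, gives $C(\rho)\le c_{t(\rho)}$.

\emph{Step 2: proof of (i).} If $\theta=0$, then $\gamma^\star=1$ and there is nothing to prove. Otherwise $\gamma:=\gamma(x^\star)<1$ by Proposition~\ref{prop:linear}. Suppose that $\gamma>\gamma^\star$. Then $(\gamma-1+\alpha)/\alpha\in\,]\rho^\star,1[$. By Step~1 there is $\delta\in\,]0,1-\gamma]$ such that
\[
\|Lw-\gamma w\|\ge3\delta\|w\|\qquad(w\in\Hi).
\]
Let $M\ge1$ be given by Lemma~\ref{lem:key} with $\mu_0=\gamma$. Choose a ball around the origin in which the remainder in~\eqref{eq:lin} is at most $\delta^2\|w\|/(2M)$.

Consider any sequence $w_k\to0$ generated by the method from a point of this ball. It stays in the ball. Fix $\mu\in\,]\gamma,\gamma+\delta]$ and $n\ge0$, and let $y_k:=\mu^{-k}w_k$ for $k\ge n$ and $y_k:=0$ for $k<n$. Since $\mu>\gamma$, we have $y\in\ell^2(\mathbb Z;\Hi)$. Moreover,
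\[
\|Zy-y\|\ge\delta\|y\|,\qquad\|\mu Zy-Ly\|\le\|y_n\|+\frac{\delta^2}{2M}\|y\| .
\]
Lemma~\ref{lem:key} gives $\|y\|^2\le M'\|y_n\|^2$ with $M':=4M^2/\delta^4>1$. This constant is independent of $\mu$, of $n$ and of the sequence. So the tails $\sum_{k\ge n}\mu^{-2k}\|w_k\|^2$ shrink by the factor $1-1/M'$ when $n$ increases by one, and
\[
\|w_k\|^2\le M'\mu^{2k}(1-1/M')^k\|w_0\|^2 .
\]
Thus $\gamma\le\mu\sqrt{1-1/M'}$. Letting $\mu\downarrow\gamma$, we reach a contradiction.

\emph{Step 3: proof of (ii).} Let $c:=\cos\theta$. If $\rho\in\Omega$, then $C(\rho)\le c$, that is,
\[
\rho-2\beta c\sqrt\rho+r\le0 .
\]
The reduced discriminant $\beta^2c^2-r=(1-\beta)^2-\beta^2\sin^2\theta$ is negative exactly when $\beta>\beta^\star$. In that case $\Omega=\emptyset$ and $\rho^\star=r$. If $\beta\le\beta^\star$, then $\rho\le(\beta c+\sqrt{\beta^2c^2-r})^2$. This bound is at least $|r|$, and it equals $r$ for $\beta=\beta^\star$. Finally, $\gamma_0(1,\beta,\theta)=r$ for $\beta>\beta^\star$.

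\emph{Step 4: proof of (iii).} If $\theta=0$, then $1\in\Omega$. If $\frac12<\beta\le\beta^\star$, then $r\in\Omega$, because $t(r)=1$ and $C(r)=\sqrt r/\beta\le\cos\theta$. If $\beta=\frac12$, then $\Omega=\,]0,c_2^2]$, which is nonempty for $\theta<\frac\pi2$.

Assume now the hypotheses of (iii), so that $S=\{0\}$ and $\rho^\star\in\Omega$. By Fact~\ref{fact:moreau}, $q_i$ is the envelope of the convex function
\[
\varphi_i(m):=\sup_w\{q_i(w)-\tfrac12\|w-m\|^2\}.
\]
This function is nonnegative, lower semicontinuous and positively homogeneous of degree two, and $D_i=I-\prox_{\varphi_i}$. Since $f_i(\tau m')\ge e_i(\tau w)-\frac{\tau^2}2\|w-m'\|^2$ for every $w$, we have
\begin{equation}\label{eq:liminf}
\liminf_{\tau\downarrow0,\ m'\to m}\tau^{-2}f_i(\tau m')\ge\varphi_i(m).
\end{equation}
For $u=(u_1,u_2)$, put $\varphi(u):=\varphi_1(u_1)+\varphi_2(u_2)$ and
\begin{align*}
Q_\rho(u)&:=2(\rho-r^2)\varphi(u)+(\rho+r)\|u\|^2-2(1+r)\sqrt\rho\,\ip{u_1}{u_2}\\
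&\phantom{:}=(1+r)\sqrt\rho\,\Big[C(\rho)\big(\|u\|^2+t(\rho)\eps\varphi(u)\big)-2\ip{u_1}{u_2}\Big].
\end{align*}
Let $\nu(\rho)$ be the minimum of $Q_\rho$ over the unit sphere.

We claim that $\nu(\rho^\star)\le0$. Otherwise, since $2\ip{u_1}{u_2}\le1$ on the sphere, there would be $c\in\,]0,C(\rho^\star)[$ such that
\[
c\big(1+t(\rho^\star)\eps\varphi(u)\big)\ge2\ip{u_1}{u_2}\qquad\text{whenever }\|u\|=1 .
\]
By~\eqref{eq:liminf} and the compactness of the sphere, \eqref{eq:angle2} would hold for this $c$ and $t=t(\rho^\star)$. This contradicts $C(\rho^\star)\le c_{t(\rho^\star)}$.

The function $\nu$ is thus finite. It is continuous, because $Q_\rho/(\rho-r^2)$ is the sum of $2\varphi$ and a function that is jointly continuous in $(\rho,u)$. As $\nu(1)\ge0$, there is $\rho\in[\rho^\star,1]$ with $\nu(\rho)=0$. By homogeneity, $Q_\rho$ has a global minimizer $u\ne0$, and Fermat's rule gives
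\[
(1+r)\sqrt\rho\,u_{3-i}\in(\rho-r^2)\,\partial\varphi_i(u_i)+(\rho+r)u_i\qquad(i=1,2).
\]
Hence~\eqref{eq:eig} holds for $m_1:=u_1/\sqrt\rho$, $m_2:=u_2$ and some $g_i\in\partial\varphi_i(m_i)$. Since $g_i=D_i(m_i+g_i)$, \eqref{eq:eig0} shows that $w:=m_1+g_1$ satisfies $L_2L_1w=\rho w$. Also $w\ne0$, for otherwise $m_1=m_2=0$. By~\eqref{eq:lin}, for each $k$,
\[
T^k(x^\star+\tau w)-x^\star=\tau(1-\alpha+\alpha\rho)^kw+o(\tau)\qquad(\tau\downarrow0).
\]
Every AAMR sequence converges to the unique fixed point $x^\star$. Therefore $\gamma(x^\star)\ge1-\alpha+\alpha\rho\ge\gamma^\star$.
\end{proof}

\begin{remark}
In finite dimension, under~\eqref{S} and with a unique multiplier, the theorem shows that $\gamma(x^\star)<1$ if and only if $\theta>0$.
\end{remark}

For $\alpha<1$ and $\beta>\beta^\star$, the bound $1-2\alpha(1-\beta)$ is larger than $\gamma_0$. When the projectors are differentiable, we can determine the worst case for these parameters as well.

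\begin{theorem}\label{th:smooth}
Let $\alpha\in\,]0,1]$ and $\beta\in\,]\beta^\star,1[$, and assume that~\eqref{S} holds with linear $D_1$ and $D_2$. Then
\begin{equation}\label{eq:smoothrate}
\gamma(x^\star)\le\max\big\{\gamma_0(\alpha,\beta,\theta),\ 1-\alpha+\alpha\xi^2\big\},\qquad\text{where }\xi:=\frac{\beta\cos\theta-r}{1-\beta\cos\theta}.
\end{equation}
For every such $(\alpha,\beta,\theta)$, equality holds for some pair of sets. If $A$ and $B$ are closed subspaces, the second term can be omitted.
\end{theorem}
\begin{proof}
Here $r>0$, $c:=\cos\theta<1$ and $\beta^2c^2<r$. The operators $D_i$ are self-adjoint with $0\le D_i\le I$. The subspace $N:=\ker D_1\cap\ker D_2$ contains $K$, both $D_i$ leave $N^\perp$ invariant, and $L=I$ on $N$. If $w_k\to0$, then~\eqref{eq:lin} and Proposition~\ref{prop:linear} give
\[
\|P_Nw_k\|\le\sum_{j\ge k}\|P_N(w_{j+1}-w_j)\|=o(\|w_k\|),
\]
uniformly over such sequences. Hence the components $w_k':=P_{N^\perp}w_k$ satisfy $w'_{k+1}=Lw'_k+o(\|w'_k\|)$. It follows that $\gamma(x^\star)$ is at most the spectral radius of $L$ on the complexification of $N^\perp$.

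A boundary point of the spectrum is an approximate eigenvalue. So it suffices to bound $|1-\alpha+\alpha\lambda^2|$ when $\lambda^2$ is an approximate eigenvalue of $L_2L_1$ on this space. We may assume that $\lambda^2\notin\{0,r^2\}$, since $1-\alpha+\alpha r^2=1-4\alpha\beta(1-\beta)$.

On $N^\perp$ the last term of~\eqref{eq:angle3} vanishes. Adding this inequality for real and imaginary parts, and changing the sign of $v_2$ if necessary, we get
\[
2|\mathrm{Re}\ip{u_1}{u_2}|\le c\big(\|u\|^2+(1-\beta)h\big)
\]
for complex vectors. Proceed as in Step~1 above, with $\rho=\lambda^2$, $v_1=\lambda w$ and $v_2=L_1w$. Then~\eqref{eq:eig} yields
\[
(\lambda^2-r^2)h+(\lambda^2+r)\|u\|^2\approx2\beta\lambda\cdot2\,\mathrm{Re}\ip{u_1}{u_2},
\]
where $\|u\|^2+h$ stays away from zero. Divide by this quantity, and let $(x,y)$ be a cluster point of $(h,\,2\,\mathrm{Re}\ip{u_1}{u_2})/(\|u\|^2+h)$. Then $\lambda$ is a root of
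\[
\pi_{x,y}(\lambda):=\lambda^2-2\beta y\lambda+r(1-2\beta x),\qquad\text{where }x\ge0\text{ and }|y|\le\min\{1-x,\ c(1-\beta x)\}.
\]
These constraints define a polygon with vertices $(0,\pm c)$, $(x_1,\pm(1-x_1))$ and $(1,0)$, where $x_1:=(1-c)/(1-\beta c)$. At these vertices the roots of $\pi_{x,y}$ are, respectively, nonreal, $\pm\{r,\xi\}$, and $\{r,-r\}$.

If $\lambda$ is real and $|\lambda|>\max\{r,|\xi|\}$, then the affine function $(x,y)\mapsto\pi_{x,y}(\lambda)$ is positive at all the vertices, which is impossible. This settles the real case. In general, the product of $1-\alpha+\alpha\lambda^2$ over the two roots of $\pi_{x,y}$ is
\[
F(x,y):=\big(1-\alpha-\alpha r(1-2\beta x)\big)^2+4\alpha(1-\alpha)\beta^2y^2 .
\]
For nonreal $\lambda$ this product is $|1-\alpha+\alpha\lambda^2|^2$. The convex function $F$ attains its maximum at a vertex. There it is at most the square of the right-hand side of~\eqref{eq:smoothrate}, and~\eqref{eq:smoothrate} follows.

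For subspaces the $D_i$ are projectors, so $x=0$. Then $\lambda$ is nonreal and $F(0,y)\le F(0,c)\le\gamma_0^2$.

Finally, the first term of~\eqref{eq:smoothrate} is attained by subspaces~\cite{AC19}. The second is attained in Example~\ref{ex:parabola} if $c>0$, and it does not exceed the first if $c=0$.
\end{proof}

\begin{remark}
By Theorems~\ref{th:main} and~\ref{th:smooth}, the bound~\eqref{eq:gamma0} holds for all $(\alpha,\beta)$ for closed subspaces of any Hilbert space that have a positive Friedrichs angle.
\end{remark}

We now drop hypothesis~\eqref{S}.

\begin{theorem}\label{th:general}
Let $A$ and $B$ be arbitrary closed convex sets, and let $\alpha=1$ and $\beta\in[\frac12,1[$. Then
\[
\gamma(x^\star)\le1-\frac{2\beta(1-\beta)\tan^2(\theta/2)}{\tan^2(\theta/2)+(1-\beta)^2}.
\]
\end{theorem}
\begin{proof}
We may assume that $\theta>0$. Let $w_k\to0$ be generated by the method, and consider the half-steps $v_{2k}:=w_k$ and $v_{2k+1}:=R_1w_k$. With $i=1$ for even $j$ and $i=2$ for odd $j$, put $g_j:=G_iv_j$, $m_j:=v_j-g_j$ and $\phi_j:=f_i(m_j)$. Since $m_{j+1}+g_{j+1}=m_j-rg_j$, we have
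\[
\delta_j:=m_{j+1}-m_j=-(g_{j+1}+rg_j).
\]
Let $h_j:=g_j+g_{j+1}$ and $\bar m_j:=\frac12(m_j+m_{j+1})$, and define
\[
X_j:=\|\delta_j\|^2+2\eps(\phi_j+\phi_{j+1}),\qquad Y_j:=\|h_j\|^2,\qquad W_j:=d^2(\bar m_j,S).
\]
We shall show that $V_j:=X_j+\beta^2Y_j+\eps^2W_j$ decreases geometrically.

Let $d_j:=m_{j+1}-m_{j-1}=\delta_j+\delta_{j-1}=-(h_j+rh_{j-1})$. Then
\begin{align*}
\|\delta_j\|^2-\|\delta_{j-1}\|^2&=\ip{-g_{j+1}+\eps g_j+rg_{j-1}}{d_j},\\
Y_j-r^2Y_{j-1}&=\ip{-g_{j+1}-\eps g_j+rg_{j-1}}{d_j},\\
2\eps(\phi_{j+1}-\phi_{j-1})&\le2\eps\ip{g_{j+1}}{d_j}.
\end{align*}
The right-hand sides add up to $-2r\ip{g_{j+1}-g_{j-1}}{d_j}$, which is nonpositive by the monotonicity of $\partial f_i$. Hence
\begin{equation}\label{eq:a}
X_j+Y_j\le X_{j-1}+r^2Y_{j-1}.
\end{equation}

Next, the points $n_j:=m_j+(1-\beta)g_j$ satisfy $n_{j+1}=n_j-\beta h_j$. For $s\in S$, using $\ip{g_j}{m_j-s}\ge\phi_j$, we get
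\begin{align*}
\|n_j-s\|^2-\|n_{j+1}-s\|^2&=\beta\ip{g_j}{2(n_j-s)-\beta h_j}+\beta\ip{g_{j+1}}{2(n_{j+1}-s)+\beta h_j}\\
&\ge\beta\big(2\phi_j+2\phi_{j+1}+(2-\beta)\|g_{j+1}\|^2+(2-3\beta)\|g_j\|^2\big)\\
&\ge\beta\big(2\phi_j+2\phi_{j+1}+\|g_{j+1}\|^2-r\|g_j\|^2\big)=\tfrac\beta\eps(X_j-rY_j).
\end{align*}
Moreover $\bar m_j=(rn_j+n_{j+1})/(1+r)$, so that
\[
\frac{r\|n_j-s\|^2+\|n_{j+1}-s\|^2}{1+r}=\|\bar m_j-s\|^2+\frac r4Y_j .
\]
Take $s=P_S\bar m_{j-1}$, and combine the previous inequality at $j-1$ and at $j$ with the weights $r/(1+r)$ and $1/(1+r)$. After multiplication by $2\eps$, the result is
\begin{equation}\label{eq:b}
2\eps W_j+X_j-r\beta Y_j\le2\eps W_{j-1}-rX_{j-1}+r\beta Y_{j-1}.
\end{equation}
Add $\beta$ times~\eqref{eq:a} to $1-\beta$ times~\eqref{eq:b}. As $1-r(1-\beta)\ge\beta$, we obtain
\begin{equation}\label{eq:V}
V_j\le(1-\beta\eps)X_{j-1}+r\beta^2Y_{j-1}+\eps^2W_{j-1}\le V_{j-1}-\beta\eps\,(X_{j-1}+\beta^2Y_{j-1}).
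\end{equation}

By~\eqref{eq:fejer}, the half-steps also satisfy~\eqref{eq:twice}. Since $v_j-\bar m_j=g_j-\frac12\delta_j$ and $\eps g_j=h_j+\delta_j$, it follows that $\|v_j\|^2\le MV_j$. Let $c<1$ be $1$-admissible, and put $\kappa:=4(1-c)/(1+c)$. As $\|m_j\|,\|m_{j+1}\|\le\|v_j\|\le\|w_0\|$, inequality~\eqref{eq:angle2} gives $X_j\ge\kappa W_j-o(1)V_j$, where $o(1)\to0$ as $w_0\to0$, uniformly in $j$. Then~\eqref{eq:V} implies
\[
V_{j+1}\le\Big(1-\frac{\beta\eps\kappa}{\kappa+\eps^2}+o(1)\Big)V_j .
\]
Finally, $\|w_k\|^2\le MV_{2k}$. Also $V_0\le M\|w_0\|^2$, because $\phi_j\le\ip{g_j}{m_j}$. Hence $\gamma(x^\star)\le1-\beta\eps\kappa/(\kappa+\eps^2)$. Letting $c\to\cos\theta$, so that $\kappa\to4\tan^2(\theta/2)$, completes the proof.
\end{proof}

We turn to the choice of the parameters. A lower estimate of the angle is enough.

\begin{theorem}\label{th:optimal}
Let $\theta\ge\theta_0>0$, and take $\alpha=1$ and $\beta=1/(1+\sin\theta_0)$. Then
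\begin{equation}\label{eq:opt}
\gamma(x^\star)\le\begin{cases}
\dfrac{1-\sin\theta_0}{1+\sin\theta_0},&\text{if \eqref{S} holds},\\[10pt]
1-\dfrac{2\sin\theta_0}{3+2\sin\theta_0+2\cos\theta_0}\le1-\dfrac{\sin\theta_0}{3},&\text{in general.}
\end{cases}
\end{equation}
No choice of $(\alpha,\beta)$ has a smaller worst-case rate than the first bound over the problems that satisfy~\eqref{S} and $\theta\ge\theta_0$.
\end{theorem}
\begin{proof}
Since $\beta\ge\beta^\star$, the first bound is given by Theorem~\ref{th:main}. The second follows from Theorem~\ref{th:general}, whose bound decreases with $\theta$, by substituting $\tan(\theta_0/2)=\sin\theta_0/(1+\cos\theta_0)$. The class of problems in the last assertion contains subspaces with Friedrichs angle $\theta_0$, and for these $\gamma_0$ is never smaller than the first bound~\cite[Theorem~3.2]{AC19}.
\end{proof}

\begin{corollary}
Suppose that the angle is at least $\theta_0>0$ at every multiplier, and use the parameters of Theorem~\ref{th:optimal}. For every $x_0\in\Hi$, the sequence $(x_k)$ converges strongly to a fixed point $x^\star$. For every $\mu$ larger than the bound in~\eqref{eq:opt} that applies at $x^\star$,
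\[
\|P_A(x_k+z)-P_{A\cap B}(z)\|\le\|x_k-x^\star\|\le\mu^k\qquad\text{for all large }k .
\]
\end{corollary}
\begin{proof}
Let $x^\star$ be the weak limit. Apply Proposition~\ref{prop:linear}, and then Theorem~\ref{th:optimal} to a tail of the sequence.
\end{proof}

\section{Comparison with other projection methods}\label{sec:comparison}

Formula~\eqref{eq:reduced} identifies AAMR with the GAP iteration in which the two projectors are replaced by $\prox_{f_1}$ and $\prox_{f_2}$. Applied to $A$ and $B$ themselves, GAP, alternating projections and the Douglas--Rachford method need not converge to $p$. The natural competitor is therefore Dykstra's algorithm. In its dual form~\cite{GM}, it reads
\[
a_{k+1}=(I-P_A)(z-b_k),\qquad b_{k+1}=(I-P_B)(z-a_{k+1}),
\]
and it is usually started at $b_0=0$. Since $(P_{A-z}-I)x=-(I-P_A)(x+z)$, this is~\eqref{eq:aamr} with $\alpha=1$, $\beta=\frac12$ and $x_k=-b_k$. As before, the rate refers to the worst starting point near the limit.

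\begin{corollary}
Under~\eqref{S}, the rate of Dykstra's algorithm is at most $c_2^2$. Equality holds if $\Hi$ is finite-dimensional and $\Lambda$ is a singleton. Moreover,
\[
\Big(\frac{\cos\theta}{2-\cos\theta}\Big)^2\le c_2^2\le\cos^2\theta .
\]
\end{corollary}
\begin{proof}
For $r=0$ we have $t(\rho)=2$ and $C(\rho)=\sqrt\rho$, so $\rho^\star=c_2^2$. Apply Theorem~\ref{th:main} and Proposition~\ref{prop:angle}.
\end{proof}

Table~\ref{tab} summarizes the comparison. On every finite-dimensional problem with a unique multiplier, semidifferentiable projectors and a small angle, Dykstra's algorithm needs of the order of $\theta^{-2}$ iterations per digit in the worst case. Tuned AAMR needs of the order of $\theta^{-1}$, and both methods use two projections per iteration.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Sets & Rate bound & As $\theta\to0$\\
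\hline\hline
Dykstra & satisfying~\eqref{S} & $c_2^2$ & $1-\Theta(\theta^2)$\\
\hline
AAMR at $(1,\beta^\star)$ & satisfying~\eqref{S} & $\frac{1-\sin\theta}{1+\sin\theta}$ & $1-2\theta+O(\theta^2)$\\
\hline
AAMR at $(1,\beta^\star)$ & arbitrary & $1-\frac{2\sin\theta}{3+2\sin\theta+2\cos\theta}$ & $1-\frac25\theta+O(\theta^2)$\\
\hline
\end{tabular}
\caption{Rates for two closed convex sets in terms of the dual Friedrichs angle}\label{tab}
\end{table}

\section{Examples}\label{sec:examples}

The first example shows the effect of curvature.

\begin{example}\label{ex:parabola}
In $\R^3$, let $\kappa>0$, $z=(0,-1,-1)$ and
\[
A=\{x: x_2\ge\tfrac\kappa2x_1^2\},\qquad B=\{x:x_3\ge\tfrac\kappa2x_1^2\}.
\]
Then $p=0$, and the only multiplier is $\bar a=(0,-1,0)$, $\bar b=(0,0,-1)$. Near it, $\sigma(a,b)$ is finite only if $a_3=b_2=0$, in which case it equals $a_1^2/(2\kappa|a_2|)+b_1^2/(2\kappa|b_3|)$. Therefore
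\[
c_t=\frac{2\kappa}{2\kappa+t}.
\]
Thus $\theta$ takes every value in $]0,\frac\pi2[$ as $\kappa$ varies, although the tangent planes at $p$ are always perpendicular.

The projectors are differentiable at the relevant points, with $D_1=\diag(\frac1{1+\eps\kappa},0,1)$ and $D_2=\diag(\frac1{1+\eps\kappa},1,0)$. Hence
\[
L_2L_1=\diag(\xi^2,-r,-r),\qquad\xi=\frac{\eps\kappa-r}{1+\eps\kappa}=\frac{\beta\cos\theta-r}{1-\beta\cos\theta},
\]
and $\gamma(x^\star)\ge1-\alpha+\alpha\xi^2$, as in the last lines of the proof of Theorem~\ref{th:main}.

This term can exceed $\gamma_0$. For $\kappa=\frac14$, $\alpha=\frac12$ and $\beta=0.52>\beta^\star$, we have $\cos\theta=\frac13$ and $\xi=\frac5{31}$. Then $\gamma(x^\star)>0.513$, whereas $\gamma_0<0.511$. So the restriction on the parameters in the last assertion of Theorem~\ref{th:main}(ii) cannot simply be removed.
\end{example}

The second example shows that the first bound in~\eqref{eq:opt} fails without~\eqref{S}. It uses a polygon with geometrically shrinking sides, in the spirit of Shapiro's set with a nondifferentiable projector~\cite{Sha}.

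\begin{example}\label{ex:polygon}
Let $\lambda:=\frac{11}{20}$ and $\psi(x):=\sup_{j\ge0}\{\lambda^j|x|-\frac14\lambda^{2j}\}$. Then $0\le\psi(x)\le x^2$. For $j\ge1$, the function $\psi$ is affine with slope $\lambda^j$ on the interval $\lambda^j\,[\frac{31}{80},\frac{31}{44}]$. Take $z=(0,-1,-1)$ and
\[
A=\{x:x_2\ge\psi(x_1)\},\qquad B=\{x:x_3\ge\psi(x_1)\}.
\]
The point $p$ and the set $\Lambda$ are as in Example~\ref{ex:parabola}. The sets contain those of that example with $\kappa=2$, so $\sigma$ is at least as large and $\cos\theta\le\frac45$. With $\sin\theta_0=\frac35$, the parameters of Theorem~\ref{th:optimal} are $\alpha=1$ and $\beta=\frac58$. Thus $r=\frac14$ and $\eps=\frac34$, and the first bound in~\eqref{eq:opt} would be $\frac14$.

Start from $w_0=(\frac{75}{64}\lambda^n,0,0)$ with $n$ large. Let $v_j$, $g_j$ and $m_j$ be as in the proof of Theorem~\ref{th:general}, so that $\|v_j\|=O(\lambda^n)$ uniformly in $j$. Write the first coordinate of $v_j$ as $\omega_j\lambda^{n+j}$. We claim that $|\omega_j-\frac{75}{64}|\le\frac1{50}$ for all $j$.

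Assume this for some even $j$; the odd case is symmetric. Project $\eps\bar a+v_j$ onto the plane that supports $A$ along the face of slope $\lambda^{n+j}$. The displacement is $\frac34+O(\lambda^n)$ times the outer normal $(\lambda^{n+j},-1,0)$. So the first coordinate of the resulting point is $(\omega_j-\frac34+O(\lambda^n))\lambda^{n+j}$. Since $\omega_j-\frac34\in[0.40,0.45]$, this point lies on the face, and hence it is the projection onto $A$. From $v_{j+1}=(1+r)m_j-rv_j$ we get
\[
\omega_{j+1}-\tfrac{75}{64}=-\tfrac5{11}\big(\omega_j-\tfrac{75}{64}\big)+O(\lambda^n),
\]
which proves the claim. Consequently $\|w_k\|\ge\lambda^{n+2k}$ for all $k$, and $\gamma(x^\star)\ge\lambda^2=0.3025>\frac14$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

With the dual Friedrichs angle in place of the classical one, the optimal parameters and the optimal rate of AAMR for subspaces remain valid for all closed convex sets with semidifferentiable projectors. For arbitrary closed convex sets that rate can fail, but the same parameters still give a rate of at most $1-\frac13\sin\theta$.

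Two constants remain undetermined. We do not know the sharp worst-case rate without~\eqref{S}, although Theorem~\ref{th:optimal} gives the right order as $\theta\to0$. Nor do we know it when $\alpha<1$, $\beta>\beta^\star$ and the semiderivatives are nonlinear. In that case it lies between the right-hand side of~\eqref{eq:smoothrate} and $1-2\alpha(1-\beta)$. It would also be useful to estimate $\theta$ during the iteration, since it depends on the unknown solution.

\end{document}
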